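# SHARP LIMITS ON PROXIMAL ACCELERATION OF THE MULTIPLIER METHOD FOR REGULAR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The proximal and ordinary multiplier methods are compared when both are run exactly, with the same constant penalty, on a finite-dimensional convex program whose Kuhn-Tucker pair is differentiable under linear perturbations. Unless the ordinary method is already superlinear, every sufficiently small proximal weight strictly improves the root convergence factor. With $m$ constraints, the improvement is at most that obtained by multiplying the penalty by $2m$, and a quadratic program attains this bound. A large improvement requires an exponentially accurate choice of the weight. The estimate expressing this is independent of the dimensions and, among such estimates, is sharp up to an absolute constant. For variational inequalities the bound $2m$ fails already with one constraint.

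## 1. INTRODUCTION

Consider the convex program

$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ over } x\in X \text{ with } f_1(x)\le0,\dots,f_m(x)\le 0,$$

where $X\subset R^n$ is nonempty, closed and convex, and the functions $f_i$ are convex and differentiable on $R^n$. Fix a penalty $c>0$ and form the augmented Lagrangian

$$L(x,y)=f_0(x)+\frac1{2c}\sum_{i=1}^m\big(\max\{0,y_i+cf_i(x)\}^2-y_i^2\big).$$

In exact form, Rockafellar's proximal multiplier method [1] generates $z^k=(x^k,y^k)$ by

$$x^{k+1}\in\arg\min_{x\in X}\Big\{L(x,y^k)+\frac{\mu^2}{2c}|x-x^k|^2\Big\},\qquad y_i^{k+1}=\max\{0,y_i^k+cf_i(x^{k+1})\}.\tag{1}$$

The weight $\mu=0$ gives the ordinary multiplier method, and $\mu=1$ gives the version in [2].

The analysis in [1] suggests that the proximal term costs something in speed. The limiting ratio of successive errors is bounded there by $a_\mu/(a_\mu^2+c^2)^{1/2}$, where $a_\mu$ is a Lipschitz constant for the solution under perturbations, and $a_\mu$ is shown to be nondecreasing in $\mu\ge0$. We ask how the actual rate can depend on $\mu$, and in particular how far it can fall below the rate for $\mu=0$.

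We treat problems that are *regular*, meaning that the Kuhn-Tucker pair $\bar z=(\bar x,\bar y)$ is unique and is differentiable with respect to tilts of the objective and shifts of the constraints. Almost every solvable problem is regular, in a sense recalled in §2. Let $\rho_\mu$ be the *root convergence factor*: the supremum over starting points of

$$\limsup_{k\to\infty}|z^k-\bar z|^{1/k},$$

with $y$ in place of $z$ when $\mu=0$. For a regular problem $\rho_0=a_0/(a_0+c)$. If $a_0=0$ the ordinary method is superlinear, so we assume $a_0>0$ and define the *gain* $K_\mu$ by

$$\rho_\mu=\frac{a_0}{a_0+K_\mu c}.\tag{2}$$

Thus the ordinary method would need the penalty $K_\mu c$ to match (1). Three facts are proved for such problems in §4.

(a) $K_\mu>1$ for all sufficiently small $\mu>0$. The ordinary method is therefore never the fastest member of the family.

(b) $K_\mu\le 2m$, whatever $n$ may be, and equality occurs for every $m$. If arbitrary quadratic proximal terms are allowed, the infimum of the convergence factor is determined exactly for each problem.

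(c) For $0<\alpha<\pi/2$, the weights in any interval $[t,2t]$ for which $\rho_\mu\le\cos\alpha$ have logarithmic measure at most

$$625\exp\Big(-\frac{a_0}{c}\,\alpha\tan\alpha\Big).$$

For all $a_0$, $c$ and $\alpha$, a quadratic program of suitable dimension attains this up to an absolute constant. One consequence is that the average gain over $[t,2t]$ is always less than 5.

Exact iterates satisfy the stopping rules of [1], so the lower bounds on $\rho_\mu$ also limit what can be proved under those rules with constant $c$. Variational inequalities are discussed in §5.

The formula for $\rho_0$ is classical in the smooth case; see Bertsekas [3]. Estimates of the kind in [1] have been extended and sharpened by Luque [4], Tao and Yuan [5], and Rockafellar [6], [7]. These bound the progress of one step by an error-bound modulus. They do not compare the actual rates of the two methods on a given problem, and we know of no earlier form of (a), (b) or (c).

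The closest ideas come from other subjects. Spectra of saddle point matrices are studied by Benzi and Simoncini [8]. In the quadratic case $\mu^2$ acts as the mass in a damped mechanical system. Spectra attainable with one damper were described by Veselić [9], and optimal damping by Freitas and Lancaster [10]. Replacing an extreme eigenvalue by a mean through a skew perturbation is a known way to accelerate diffusions [11], [12], and we borrow it in (b). The triangular matrix in our extremal program is also extremal in a resolvent inequality of Davies and Simon [13]. The proof of (c) combines Livšic's characteristic function [14] with subharmonicity of spectra [15], and its sharpness uses Foster's form of a reactance function [16].

## 2. MONOTONE OPERATORS AND CONVERGENCE FACTORS

For $w=(v,u)\in R^n\times R^m$, let $\mathrm P(w)$ be the problem obtained by replacing $f_0(x)$ with $f_0(x)-v\cdot x$ and $f_i$ with $f_i+u_i$. Write $w\in T(z)$ if $z=(x,y)$ is a Kuhn-Tucker pair of $\mathrm P(w)$. The operator $T$ is maximal monotone; it is the operator $T_S$ of [1].

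We call (P) *regular* if $T^{-1}(0)=\{\bar z\}$, the sets $T^{-1}(w)$ are nonempty for small $w$, and there is a matrix $N$ such that

$$z=\bar z+Nw+o(|w|)\quad\text{uniformly for } z\in T^{-1}(w),\ \text{as } w\to0.\tag{3}$$

By Mignot's theorem [17], a maximal monotone operator in finite dimensions is differentiable in this sense almost everywhere in its domain. Hence $\mathrm P(w)$ is regular for almost every $w$ at which it has a Kuhn-Tucker pair; compare [1, Proposition 2]. Regularity also follows from the implicit function theorem if the data are $C^2$, $\bar x\in\operatorname{int}X$, and linear independence, strict complementarity and the second-order sufficient condition hold.

The constant $a_0$ is the upper limit, as $u\to0$, of $|y-\bar y|/|u|$ over the multiplier vectors $y$ of $\mathrm P(0,u)$.

A *saddle matrix* will mean a real matrix

$$\begin{pmatrix}P&-E\\E^T&S\end{pmatrix},\qquad P,\ S\text{ symmetric and positive semidefinite}.\tag{4}$$

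Its eigenvalues have nonnegative real parts.

It is useful to let $\mu^2|x-x^k|^2$ in (1) be replaced by $(x-x^k)\cdot R(x-x^k)$, with $R$ symmetric and positive definite. This amounts to a linear change of the variable $x$. Denote the resulting root factor by $\rho(R)$, so that $\rho_\mu=\rho(\mu^2I)$.

**Proposition 1**

*Suppose (P) is regular. Then $N$ has the form (4), and its rows and columns for the indices with $\bar y_i=0$ vanish. Delete these, leaving $r$ multiplier indices, and let $B$ have as rows the corresponding gradients $\nabla f_i(\bar x)$. Then*

$$BP=0,\qquad BE=I_r,\qquad a_0=\|S\|,\qquad \rho_0=\frac{a_0}{a_0+c}.\tag{5}$$

*Moreover, $\rho(R)$ is the largest value of $|\nu/(\nu+c)|$ over the eigenvalues $\nu$ of the saddle matrix*

$$N(R)=(R^{1/2}\oplus I)\,N\,(R^{1/2}\oplus I).$$

**Proof**

The optimal value of $\mathrm P(v,u)$ is finite near the origin, concave in $v$ and convex in $u$. If $(x,y)\in T^{-1}(v,u)$, then $-x$ is a supergradient in $v$ and $y$ is a subgradient in $u$. The increment of the optimal value along a segment parallel to a coordinate axis is therefore the line integral of $(-x,y)$.

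Add these increments around a coordinate square of side $h$ at the origin. The sum is zero. Using (3), dividing by $h^2$ and letting $h\to0$, we find that $((-I)\oplus I)N$ is symmetric. Monotonicity gives $w\cdot Nw\ge0$, so (4) holds.

If $\bar y_i=0$, the inequality $y_i\ge0$ forces the corresponding row of $N$ to vanish, and then the column vanishes by (4). If $\bar y_i>0$, then $f_i(x)+u_i=0$ for small $w$. Differentiation gives $B(Pv-Eu)+u=0$ on the retained indices. This proves the first two identities in (5), and the third is immediate from (3).

Put $\tilde R=R\oplus I$. A step $z\mapsto z^+$ is characterized by $\tilde R(z-z^+)/c\in T(z^+)$. It is nonexpansive in the norm defined by $\tilde R$, and all its orbits converge to $\bar z$ [1], [2]. By (3),

$$z^+-\bar z=c^{-1}N\tilde R(z-z^+)+o(|z-\bar z|).$$

The step is thus differentiable at $\bar z$, with derivative $(cI+N\tilde R)^{-1}N\tilde R$. Since $N\tilde R$ is similar to $N(R)$, the eigenvalues of this derivative are the numbers $\nu/(\nu+c)$, and they have modulus less than 1. The deleted indices contribute only zeros.

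If a map in finite dimensions is differentiable at a fixed point and its derivative has spectral radius less than 1, that radius equals the supremum of the root factors of the orbits converging to the point [18, 10.1.4]. This gives $\rho(R)$.

For $\mu=0$ the map $y\mapsto y^+$ is the proximal map of the dual problem [2]. It is nonexpansive, and $y^+$ solves the dual of $\mathrm P(0,u)$ with $u=(y-y^+)/c$. For $y$ near $\bar y$ this problem has a Kuhn-Tucker pair, so (3) applies to $y^+$. The derivative is then $(cI+S)^{-1}S$, which gives $\rho_0$. ∎

Our regular convex examples all have the form

$$\text{minimize }\ \tfrac12x\cdot Qx-\mathbf 1\cdot Bx\quad\text{over }x\in R^m\text{ with }Bx\le0,\tag{6}$$

where $Q$ is symmetric and positive semidefinite, $B$ is invertible, and $\mathbf 1=(1,\dots,1)$. Near $\bar z=(0,\mathbf 1)$ the relation $w\in T(z)$ reads

$$v=Qx+B^T(y-\mathbf 1),\qquad u=-Bx.$$

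This linear system is invertible. Since $T^{-1}(w)$ is convex, local uniqueness implies uniqueness, and (6) is regular. Elimination shows that

$$a_0=\|B^{-T}QB^{-1}\|,\tag{7}$$

and that $\rho_\mu$ is the largest value of $|1+c\lambda|^{-1}$ over the roots of

$$\det(\mu^2\lambda^2I-\lambda Q+B^TB)=0.\tag{8}$$

These roots are the reciprocals of the eigenvalues $\nu$.

## 3. EIGENVALUE ESTIMATES FOR SADDLE MATRICES

The trace of (4) shows that some eigenvalue has real part at least $\operatorname{tr}S/(n+r)$. The symmetry of the blocks allows the dimension $n$ to be removed.

**Proposition 2**

*Let $P$ and $S$ in (4) have orders $n\ge r\ge1$. Then the matrix has an eigenvalue with real part at least $\operatorname{tr}S/(2r)$.*

**Proof**

Let $p_1\ge\dots\ge p_n\ge0$ be the eigenvalues of $P$. For real $t$, let $h_1(t)\ge\dots\ge h_{n+r}(t)$ be those of the symmetric matrix

$$H(t)=\begin{pmatrix}P-tI&-E\\-E^T&tI-S\end{pmatrix}.$$

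The kernel of $H(t)$ is the eigenspace of (4) at $t$. By Cauchy's interlacing theorem,

$$p_{j+r}-t\le h_{j+r}(t)\le p_j-t\qquad(j=1,\dots,n-r).$$

The continuous function $h_{j+r}$ therefore vanishes at some $t_j\le p_j$. If several $t_j$ coincide, the kernel at that point has dimension at least their number. Thus the $t_j$ account for $n-r$ eigenvalues of (4), counted with multiplicity. The other $2r$ eigenvalues have sum

$$\operatorname{tr}P+\operatorname{tr}S-\sum_jt_j\ \ge\ \operatorname{tr}S.\qquad∎$$

We next vary $\mu$ in the family

$$N_\mu=\begin{pmatrix}\mu^2P&-\mu E\\ \mu E^T&S\end{pmatrix}.$$

Write $\ell(F)=\int_Fd\mu/\mu$ for logarithmic measure. Given $0<\alpha<\pi/2$, set

$$b=\frac{\tan\alpha}{c},\qquad \Omega=\{\lambda\in\mathbb C:\operatorname{Re}\lambda>0,\ |1+c\lambda|<\sec\alpha\}.$$

The convex region $\Omega$ is bounded by the chord $[-ib,ib]$ and a circular arc, and it lies in the disc $|\lambda|<b$. The function

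$$\omega(\lambda)=\frac2\alpha\operatorname{Re}\arctan\frac\lambda b\tag{9}$$

is bounded and harmonic in the right half-plane, and is constant on circular arcs joining $\pm ib$. It vanishes on the open chord. The arc of $\Omega$ passes through $b\tan(\alpha/2)$, so $\omega=1$ on that arc.

**Proposition 3**

*For a saddle matrix with $a=\|S\|>0$, let $F$ be the set of $\mu>0$ such that every eigenvalue $\nu$ of $N_\mu$ satisfies $|\nu/(\nu+c)|\le\cos\alpha$. Put $\Lambda=ab\alpha$. Then for every $t>0$,*

$$\ell(F\cap[t,2t])\le625\,e^{-\Lambda}.$$

**Proof**

The idea is to regard $\mu$ as the eigenvalue and apply the maximum principle in the other variable.

We may assume that $D=P\oplus S$ is positive definite. Indeed, $F\cap[t,2t]$ is compact. For any $\alpha'<\alpha$ and all small $\varepsilon>0$, it is contained in the set defined in the same way from $P+\varepsilon I$, $S+\varepsilon I$ and $\alpha'$. The general case then follows by letting $\alpha'\nearrow\alpha$.

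*Step 1: a contractive matrix function.* Let $W$ be the skew part of (4), and put

$$J=I\oplus(-I),\qquad \Delta_\mu=\mu I\oplus\mu^{-1}I,\qquad \delta_\mu=\frac{\mu-1}{\mu+1}.$$

Then

$$N_\mu=\mu(W+D^{1/2}\Delta_\mu D^{1/2}),\qquad I-2(\Delta_\mu+I)^{-1}=\delta_\mu J.$$

For $\operatorname{Re}s\ge0$, $s\ne0$, define

$$Y(s)=D^{-1/2}(s^{-1}I-W)D^{-1/2},\qquad \Gamma(s)=J\big[I-2(Y(s)+I)^{-1}\big].$$

The Hermitian part of $Y(s)$ is $\operatorname{Re}(1/s)D^{-1}$. Hence its Cayley transform, the matrix in brackets, is a contraction, and is unitary for imaginary $s$. The same is true of $\Gamma(s)$.

The matrix $\Gamma(s)-\delta_\mu I$ is singular exactly when $Y(s)-\Delta_\mu$ is singular. Therefore

$$\delta_\mu\text{ is an eigenvalue of }\Gamma(s)\iff \mu/s\text{ is an eigenvalue of }N_\mu.\tag{10}$$

The rational function $\Gamma$ is also holomorphic at 0, because

$$\Gamma(s)=J-2sJD^{1/2}\big(I+s(D-W)\big)^{-1}D^{1/2}=(I-2sP)\oplus(-I+2sS)+O(s^2).$$

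First-order perturbation of the semisimple eigenvalue $-1$ of $J$ shows that $\Gamma(s)$ has an eigenvalue

$$\delta(s)=-1+2as+o(s)\qquad(s\searrow0).\tag{11}$$

*Step 2: the maximum principle.* Let $F'$ be a compact subset of $F\cap[t,\infty)$. Consider the Green potential

$$\Phi(\delta)=\int_{F'}\log\left|\frac{1-\delta_\mu\delta}{\delta-\delta_\mu}\right|\frac{d\mu}\mu=\int_{F'}\log\left|\frac{\zeta+\mu}{\zeta-\mu}\right|\frac{d\mu}\mu,\qquad \zeta=\frac{1+\delta}{1-\delta}.$$

It comes from a bounded density on a compact real set. It is therefore continuous on a neighborhood of the closed unit disc, and harmonic there off $\{\delta_\mu:\mu\in F'\}$. It vanishes on the unit circle. Let $M$ be its maximum on the closed disc, and set

$$\psi(s)=\max\{\Phi(\delta):\delta\text{ an eigenvalue of }\Gamma(s)\}.$$

This function is continuous on the closed right half-plane, is at most $M$, and vanishes on the imaginary axis.

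Suppose $s\in t\Omega$ and $\mu\in F'$. Then $s/\mu\in\Omega$, so $\nu=\mu/s$ satisfies $|\nu/(\nu+c)|>\cos\alpha$ and cannot be an eigenvalue of $N_\mu$. By (10), the eigenvalues of $\Gamma(s)$ stay in the region where $\Phi$ is harmonic.

Outside a finite set of points $s$, these eigenvalues are locally holomorphic functions, and $\psi$ is locally a maximum of harmonic functions. The exceptional points are removable by continuity. Thus $\psi$ is subharmonic in $t\Omega$. The maximum principle for bounded subharmonic functions, in which the two corners may be ignored, gives

$$\psi(s)\le M\omega(s/t)\qquad(s\in t\Omega).$$

Now let $s\searrow0$. The right side is $2Ms/(\alpha bt)+o(s)$. The eigenvalue (11) corresponds to $\zeta=as+o(s)$, so the left side is at least $2as\int_{F'}\mu^{-2}d\mu+o(s)$. It follows that

$$\Lambda\int_{F'}\frac t\mu\,\frac{d\mu}\mu\ \le\ M\ \le\ \sup_{q>0}\int_{F'}g\Big(\log\frac\mu q\Big)\frac{d\mu}\mu,\qquad g(\xi)=\log\coth\frac{|\xi|}2.\tag{12}$$

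The second inequality holds because, for fixed $|\zeta|$, the integrand of $\Phi$ is largest when $\zeta$ is positive.

*Step 3: the measure estimate.* The function $g$ decreases with $|\xi|$ and satisfies $g(\xi)\le\log(1+2/|\xi|)$. A set of logarithmic measure at most $\eta\le1$ therefore contributes to the last integral in (12) at most

$$\int_{-\eta/2}^{\eta/2}\log\frac3{|\xi|}\,d\xi=\eta\log\frac{6e}\eta.\tag{13}$$

The proposition is trivial for $\Lambda<1$. For $\Lambda\ge1$, take first $F'=F\cap[t,te^{1/\Lambda}]$ and $\eta=\ell(F')$. If $\eta>0$, then (12) and (13) give

$$\Lambda-1\le\Lambda e^{-1/\Lambda}\le\log(6e/\eta).$$

Since $t$ was arbitrary, every interval of logarithmic length $1/\Lambda$ meets $F$ in measure at most

$$\eta_0=6e^{2-\Lambda}.$$

If $\Lambda<20$, fourteen such intervals cover $[t,2t]$, and $14\eta_0<625e^{-\Lambda}$.

If $\Lambda\ge20$, apply (12) to $F'=F\cap[t,2t]$. For any $q$, the part of $F'$ where $|\log(\mu/q)|\le1/(2\Lambda)$ has measure at most $\eta_0$. By (13) it contributes at most $\Lambda\eta_0$. On the remaining part, $g\le\log(1+4\Lambda)\le\Lambda/4$. Hence

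$$\tfrac12\Lambda\,\ell(F')\le\Lambda\eta_0+\tfrac14\Lambda\,\ell(F'),$$

and $\ell(F')\le4\eta_0<625e^{-\Lambda}$. ∎

## 4. APPLICATION TO REGULAR CONVEX PROGRAMS

We first show that the monotonicity of $a_\mu$ in [1, Proposition 3] does not pass to the root factor.

**Theorem 1**

*If (P) is regular and $a_0>0$, then $\rho_\mu<\rho_0$ for all sufficiently small $\mu>0$.*

**Proof**

As $\mu\searrow0$, the eigenvalues of $N_\mu$ tend to those of $0\oplus S$. By Proposition 1, only the eigenvalues $\nu$ tending to $a_0$ need attention. For these, $\nu I-\mu^2P$ is invertible. Eliminating the first component of an eigenvector gives

$$\nu y=Sy-\mu^2E^T(\nu I-\mu^2P)^{-1}Ey$$

for a complex unit vector $y$. Consequently

$$\nu=y^*Sy-\mu^2|Ey|^2/a_0+o(\mu^2).$$

Since $BE=I$, we have $|Ey|\ge1/\|B\|$. Thus for some $\kappa>0$ and all small $\mu$,

$$\operatorname{Re}\nu\le a_0-\kappa\mu^2,\qquad \operatorname{Im}\nu=o(\mu^2).$$

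It follows that

$$\left|\frac\nu{\nu+c}\right|=\frac{\operatorname{Re}\nu}{\operatorname{Re}\nu+c}+o(\mu^2)<\frac{a_0}{a_0+c}.\qquad∎$$

The ordinary method is governed by the largest eigenvalue of $S$. The best that a quadratic proximal term can do is to replace it by half the mean eigenvalue.

**Theorem 2**

*Let (P) be regular, with $a_0>0$ and with $r$ positive multipliers. Then*

$$\inf_{R}\rho(R)=\frac{\bar\nu}{\bar\nu+c},\qquad \bar\nu=\frac{\operatorname{tr}S}{2r},\tag{14}$$

*where $R$ ranges over the symmetric positive definite matrices. In particular, $K_\mu\le2r\le2m$ for every $\mu>0$.*

*For every $m$ and $c$, the value $K_1=2m$ is attained by the regular program on $X=R^m$ with*

$$f_i(x)=x_i+2\sum_{j>i}x_j\quad(i=1,\dots,m),\qquad f_0(x)=\Big(\sum_jx_j\Big)^2-\sum_{i=1}^mf_i(x).\tag{15}$$

**Proof**

The identity $BE=I_r$ implies $n\ge r$. By Proposition 2, $N(R)$ has an eigenvalue with $|\nu|\ge\bar\nu$. Hence

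$$\rho(R)\ge\frac{|\nu|}{|\nu|+c}\ge\frac{\bar\nu}{\bar\nu+c}.$$

Since $\bar\nu\ge a_0/(2r)$, this also gives $K_\mu\le2r$.

For the reverse inequality, choose an orthonormal basis in which all diagonal entries of $S$ equal their mean $2\bar\nu$. Such a basis is obtained by choosing a unit vector where the quadratic form takes this value, and repeating in its orthogonal complement. In this basis $S=C+C^T$, where $C$ is upper triangular with diagonal entries $\bar\nu$. Return to the original coordinates and put $R_0=B^TC^TCB$. By (5),

$$N(R_0\oplus I)=\begin{pmatrix}0&-E\\C^TCB&S\end{pmatrix},$$

the left side being a matrix product. Its characteristic polynomial is

$$\nu^{n-r}\det(\nu^2I-\nu S+C^TC)=\nu^{n-r}\det\big[(\nu I-C^T)(\nu I-C)\big]=\nu^{n-r}(\nu-\bar\nu)^{2r}.$$

Taking $R=R_0+\varepsilon I$ and letting $\varepsilon\searrow0$ proves (14).

For the example, let $V_d$ be the upper triangular matrix of order $d$ with ones on the diagonal and twos above it. Let $U$ be the matrix with ones on the superdiagonal and zeros elsewhere, and let $\Sigma=\operatorname{diag}((-1)^j)$. Since $\Sigma U\Sigma=-U$,

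$$V_d=(I+U)(I-U)^{-1},\qquad V_d^{-1}=\Sigma V_d\Sigma,\qquad V_d+V_d^T=2\,\mathbf 1\mathbf 1^T.\tag{16}$$

Program (15) is (6) with $B=V=V_m$ and $Q=V+V^T$. By (7) and (16),

$$a_0=\|V^{-1}+V^{-T}\|=2m.$$

For $\mu=1$, the determinant in (8) is

$$\det\big[(\lambda I-V^T)(\lambda I-V)\big]=(\lambda-1)^{2m}.$$

Thus $\rho_1=1/(1+c)$, which means that $K_1=2m$. ∎

**Remark 1**

The gain in (15) is visible after finitely many steps. Take $\mu=c=1$ and $|z^0-\bar z|<1$, so that the multipliers stay positive and the error evolves linearly. In the coordinates $(x-y')/\sqrt2$ and $(x+y')/\sqrt2$, where $y'=y-\mathbf 1$, the matrix of $T$ is

$$\begin{pmatrix}V&V+V^T\\0&V^T\end{pmatrix}.$$

Reversing the last $m$ coordinates turns it into $V_{2m}$. The iteration matrix is then $(I+V_{2m})^{-1}=(I-U)/2$, with $U^{2m}=0$. For $k\ge8m$ its $k$th power has norm at most

$$2^{-k}\sum_{j<2m}\binom kj\le e^{-k/8},$$

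by Hoeffding's inequality. Reducing the error by a factor $\varepsilon$ therefore takes $O(m+\log(1/\varepsilon))$ steps. The ordinary method, started along the top eigenvector of $S$, takes at least $2m\log(1/\varepsilon)$.

**Remark 2**

The bound $2m$ needs regularity. Minimize $x^2/2$ subject to $x\le0$, so that $m=1$, $a_0=1$ and $\rho_0=1/(1+c)$. For $\mu>1/2$, the recursion in force while $y^k>0$ has nonreal eigenvalues. Hence $y^k=0$ and $x^k\le0$ at some step. From then on the multiplier stays zero and $x^{k+1}=x^k/(1+c/\mu^2)$. The gain is $\mu^{-2}$, which can be arbitrarily close to 4.

The next theorem shows how accurately $\mu$ must be chosen to obtain a large gain.

**Theorem 3**

*Let (P) be regular with $a_0>0$. For $0<\alpha<\pi/2$, put $\Lambda=(a_0/c)\,\alpha\tan\alpha$. Then for every $t>0$,*

$$\ell\{\mu\in[t,2t]:\rho_\mu\le\cos\alpha\}\le625\,e^{-\Lambda}.\tag{17}$$

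*Consequently, for every $K>0$,*

$$\ell\{\mu\in[t,2t]:K_\mu\ge K\}\le625\,e^{-\pi K/2},\qquad\text{and}\qquad \frac1{\log2}\int_t^{2t}K_\mu\frac{d\mu}\mu<5.\tag{18}$$

**Proof**

Propositions 1 and 3 give (17). Given $K$, choose $\alpha$ with $\sec\alpha=1+Kc/a_0$. Then $K_\mu\ge K$ is equivalent to $\rho_\mu\le\cos\alpha$, and

$$\Lambda=K\alpha\cot(\alpha/2)\ge\pi K/2,$$

because $\alpha\cot(\alpha/2)$ decreases on $(0,\pi/2]$. This proves the first part of (18). Since $625/\log2<902$, the average in the second part is at most

$$\int_0^\infty\min\{1,902e^{-\pi K/2}\}\,dK=\frac2\pi(1+\log902)<5.\qquad∎$$

Apart from the numerical constant, (17) cannot be improved for any values of the parameters.

**Theorem 4**

*Let $a>0$, $c>0$ and $0<\alpha<\pi/2$, and put $\Lambda=(a/c)\,\alpha\tan\alpha$. For every $\theta$ with $\tanh(\Lambda/2)<\theta<1$, there is a program of the form (6), of some dimension, such that $a_0=a$ and*

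$$\rho_\mu<\cos\alpha\qquad\text{for all }\mu\in[\theta,1].$$

*In particular, the left side of (17) with $t=1/2$ can be made at least $e^{-\Lambda}\log2$.*

**Proof**

Use $b$ and $\Omega$ from §3, so that $\Lambda=ab\alpha$. Choose $\beta>b$ with $\tanh(a\beta\alpha/2)<\theta$, and define

$$\varphi(s)=a\beta\arctan(s/\beta),\qquad Z(s)=\tanh\varphi(s).$$

In the right half-plane $Z$ is holomorphic and has positive real part. It is real and bounded on the positive axis. It continues meromorphically across $(-i\beta,i\beta)$, where its finite values are imaginary. Also $Z(0)=0$ and $Z'(0)=a$.

The closure $\bar\Omega$ lies in $(\beta/b)\bar\Omega$ and avoids $\pm i\beta$. By (9), $0\le\operatorname{Re}\varphi\le a\beta\alpha/2$ there. Hence on $\bar\Omega$,

$$\left|\frac{1-Z}{1+Z}\right|=e^{-2\operatorname{Re}\varphi}\ge e^{-a\beta\alpha}>\frac{1-\theta}{1+\theta}.$$

The values of $Z$ on $\bar\Omega$ therefore keep a positive distance from $[\theta,1]$.

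We now replace $Z$ by a rational function. The Herglotz representation, for a function with positive real part in the right half-plane that is real and bounded on the positive axis, reads

$$Z(s)=\int_{[0,\infty)}\frac{s}{s^2+\tau^2}\,d\sigma(\tau),\qquad \sigma\ge0.$$

By Stieltjes inversion, the part of $\sigma$ in $[0,\beta)$ consists of isolated atoms corresponding to poles of $Z$. There is no mass near 0, and $\int\tau^{-2}d\sigma=Z'(0)=a$.

Fix $\beta'\in(b,\beta)$ and keep the finitely many atoms in $[0,\beta']$. On $(\beta',\infty)$, approximate the finite measure $\tau^{-2}d\sigma$ by a finitely supported positive measure of the same mass. The kernel $s/(1+s^2/\tau^2)$ is continuous on the compact set $\bar\Omega\times[\beta',\infty]$, so the resulting change in $Z$ can be made uniformly small on $\bar\Omega$. We obtain

$$Z_1(s)=\sum_{j=1}^m\frac{\gamma_j^2\,s}{s^2+\tau_j^2},\qquad \sum_{j=1}^m\frac{\gamma_j^2}{\tau_j^2}=a,$$

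with $\gamma_j>0$ and distinct $\tau_j>0$, such that $Z_1$ takes no value in $[\theta,1]$ on $\bar\Omega$.

In (6), take $Q=\gamma\gamma^T$ and $B=\operatorname{diag}(\tau_j)$. Then $a_0=a$ by (7). Let $\mu\in[\theta,1]$, let $\lambda$ be a root of (8), and put $s=\mu\lambda$. There is a complex vector $x\ne0$ with

$$(s^2+\tau_j^2)x_j=\lambda\gamma_j\,(\gamma^Tx)\qquad(j=1,\dots,m).$$

If $\gamma^Tx$ were zero, $x$ would have exactly one nonzero coordinate, since the $\tau_j$ are distinct. That is incompatible with $\gamma^Tx=0$. As $\lambda\ne0$, all the right sides are therefore nonzero. Solving for $x_j$ and substituting in $\gamma^Tx$ gives $Z_1(s)=\mu$.

It follows that $s\notin\bar\Omega$. The set $\bar\Omega$ is convex and contains 0, and $\mu\le1$, so also $\lambda\notin\bar\Omega$. Since $\operatorname{Re}\lambda\ge0$, this means $|1+c\lambda|>\sec\alpha$. Thus $\rho_\mu<\cos\alpha$.

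Finally, $\log\coth(\Lambda/2)>2e^{-\Lambda}$, so we may take $\theta=\exp(-2e^{-\Lambda})$. The part of $[\theta,1]$ in $[1/2,1]$ then has logarithmic measure

$$\min\{2e^{-\Lambda},\log2\}\ge e^{-\Lambda}\log2.\qquad∎$$

## 5. COMPARISON WITH VARIATIONAL INEQUALITIES

In [1, §5] the method is extended by replacing $\nabla f_0$ with a continuous monotone mapping $A$, and convergence is proved in the same way. The operator $T$ and regularity are defined as in §2, but $N$ is now only a monotone matrix and need not have the form (4). The derivation of the formula for $\rho(R)$ in Proposition 1 did not use that form and remains valid.

With one constraint, $a_0$ is the last diagonal entry of $N$. By (3), a step with $\mu=0$ satisfies

$$y^+-\bar y=\frac{a_0}{a_0+c}(y-\bar y)+o(|y-\bar y|),$$

so the gain (2) keeps its meaning. A regular convex program with one constraint has gain at most 2. For variational inequalities the sharp bound grows with the number of variables.

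**Theorem 5**

*For a regular monotone variational inequality in $R^n$ with one constraint and $a_0>0$, one has $K_\mu\le n+1$ for all $\mu>0$. For every odd $n$, equality holds at $\mu=1$ for a problem with $X=R^n$, $A$ affine and $f_1$ linear.*

**Proof**

The matrix $N(\mu^2I)$ is monotone, so its diagonal entries are nonnegative, and the last of them is $a_0$. Some eigenvalue therefore has real part at least $a_0/(n+1)$. The bound follows as in Theorem 2.

Now let $d=n+1$ be even and put $h=\Sigma\mathbf 1/\sqrt d$. Then $\mathbf 1\cdot h=0$, so $(V_d+V_d^T)h=0$ by (16). In an orthonormal basis ending with $h$, the matrix $V_d$ takes the form

$$\begin{pmatrix}A_0&q\\-q^T&0\end{pmatrix}$$

with $A_0$ monotone. Set $A(x)=A_0x-q$ and $f_1(x)=q\cdot x$.

Near $\bar z=(0,1)$, the operator $T$ is the displayed matrix applied to $z-\bar z$. The problem is thus regular, and $N$ represents $V_d^{-1}$. By (16),

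$$a_0=h\cdot V_d^{-1}h=d^{-1}\,\mathbf 1\cdot V_d\mathbf 1=d.$$

All eigenvalues of $N$ equal 1. Hence $\rho_1=1/(1+c)$ and $K_1=d=n+1$. ∎

## REFERENCES

[1] R. T. Rockafellar, "Monotone operators and augmented Lagrangian methods in nonlinear programming", in Nonlinear Programming 3, Academic Press, 1978, 1-25.

[2] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming", Math. Oper. Res. 1 (1976), 97-116.

[3] D. P. Bertsekas, Constrained Optimization and Lagrange Multiplier Methods, Academic Press, 1982.

[4] F. J. Luque, "Asymptotic convergence analysis of the proximal point algorithm", SIAM J. Control Optim. 22 (1984), 277-293.

[5] M. Tao and X. Yuan, "On the optimal linear convergence rate of a generalized proximal point algorithm", J. Sci. Comput. 74 (2018), 826-850.

[6] R. T. Rockafellar, "Advances in convergence and scope of the proximal point algorithm", J. Nonlinear Convex Anal. 22 (2021), 2347-2374.

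[7] R. T. Rockafellar, "Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm", Comput. Optim. Appl. 86 (2023), 1327-1346.

[8] M. Benzi and V. Simoncini, "On the eigenvalues of a class of saddle point matrices", Numer. Math. 103 (2006), 173-196.

[9] K. Veselić, "On linear vibrational systems with one dimensional damping", Appl. Anal. 29 (1988), 1-18; Part II, Integral Equations Operator Theory 13 (1990), 883-897.

[10] P. Freitas and P. Lancaster, "On the optimal value of the spectral abscissa for a system of linear oscillators", SIAM J. Matrix Anal. Appl. 21 (1999), 195-208.

[11] C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, "Accelerating Gaussian diffusions", Ann. Appl. Probab. 3 (1993), 897-913.

[12] T. Lelièvre, F. Nier and G. A. Pavliotis, "Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion", J. Stat. Phys. 152 (2013), 237-274.

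[13] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle", J. Approx. Theory 141 (2006), 189-213.

[14] M. S. Livšic, Operators, Oscillations, Waves (Open Systems), Amer. Math. Soc., 1973.

[15] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[16] R. M. Foster, "A reactance theorem", Bell System Tech. J. 3 (1924), 259-267.

[17] F. Mignot, "Contrôle dans les inéquations variationelles elliptiques", J. Funct. Anal. 22 (1976), 130-185.

[18] J. M. Ortega and W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.
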